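\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Eh}{\widehat{\mathsf{E}}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}

\title{Coherence-Free Matrix Completion in Polynomial Time\\ from $r+1$ Entries per Column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A column of a generic rank-$r$ matrix constrains the column space only if at least $r+1$ of its entries are observed. This many entries per column are known to determine almost every matrix, whatever its coherence. The known argument leads to a system of polynomial equations, and it has been suggested that completion in this regime is computationally prohibitive. We give a polynomial-time algorithm. It completes \emph{every} $d\times N$ matrix of rank $r$ whose $r\times r$ minors are nonzero, from $\ell\ge r+1$ uniformly random entries per column, with probability $1-\delta$, once $N\ell\ge(1+\delta)d\log d+(r/\delta)^{O(1)}d$. This bound does not depend on coherence, conditioning or accuracy. For fixed or slowly growing rank it meets the information-theoretic threshold, including the leading constant. We also treat supports of size $r+1$ drawn from an arbitrary unknown distribution, using a number of columns polynomial in the number that any method needs. Both results come from showing that a penalized form of Tyler's likelihood has no spurious stationary points.
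\end{abstract}

\section{Introduction}

Efficient algorithms for low-rank matrix completion are usually analyzed under a bound on the coherence $\mu$ of the matrix \cite{CR,CT}. The best such guarantees ask for order $\mu r\log d$ random entries in each column of a $d\times d$ matrix of rank $r$ \cite{Hariri,Yan}.

Much less is needed to determine the matrix. Pimentel-Alarc\'on, Boston and Nowak \cite{PBN} showed that almost every sufficiently wide matrix is determined by $r+1$ well placed entries per column, or by $O(\max\{r,\log d\})$ random ones, regardless of $\mu$. They left open whether efficient algorithms exist in these regimes. In their experiments with $r+1$ entries per column, the algorithm they tested failed in every trial. They suggested that very sparse sampling and very high coherence may each make completion computationally prohibitive.

This paper shows that neither is an obstacle to polynomial time, even when both occur together. Our main result is an algorithm that works with $r+1$ random entries per column, for every matrix in general position. It needs $O(d\log d)+r^{O(1)}d$ columns. The conditioning of the matrix affects only the running time, and does so through its logarithm. A second result removes the assumption that the sampling is uniform.

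\subsection*{Organization of the Paper}
Section \ref{sec:model} contains the model, the two theorems and the algorithm. Section \ref{sec:impl} compares them with earlier work. The theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}, and two auxiliary lemmas in Section \ref{sec:add}.

\section{Model and Main Results}\label{sec:model}

Let $X$ be a fixed real $d\times N$ matrix of rank $r$, with $1\le r<d$ and column space $S^\star$. For $\sigma\subset[d]=\{1,\dots,d\}$, we write $x_\sigma$ for the restriction of a vector to $\sigma$, and $\Sigma_\sigma$ for the principal submatrix of a $d\times d$ matrix. Logarithms are natural.

\begin{itemize}
\item[\textbf{A1}] Every $r\times r$ minor of $X$ is nonzero.
\item[\textbf{A2}] Each column is observed on a uniformly random set of $\ell$ rows, independently of the other columns.
\end{itemize}

Assumption \textbf{A1} holds for almost every matrix of rank $r$. To measure running time, let $B\ge1$ be any integer such that, in absolute value, all entries of $X$ are at most $2^B$ and all $r\times r$ minors are at least $2^{-B}$. The algorithm is given $r$, $B$ and the failure probability $\delta$, and reads the observed entries to polynomially many bits.

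\begin{framed}
\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $0<\delta\le1/2$, let \textbf{\emph{A1}} and \textbf{\emph{A2}} hold, and suppose that
\begin{equation}\label{eq:main}
\ell\ \ge\ r+1\qquad\text{and}\qquad N\ell\ \ge\ (1+\delta)\,d\log d+(r/\delta)^C d .
\end{equation}
The algorithm runs in time $(dNB)^{O(1)}$, and with probability at least $1-\delta$ it returns every entry of $X$ to within $2^{-B}$.
\end{theorem}
\end{framed}

The exponent in the running time does not depend on $r$. Since $B$ does not appear in \eqref{eq:main}, the same number of observations yields any desired accuracy.

\begin{remark}\label{rmk:exact}
If the entries of $X$ are fractions with numerators and denominators of at most $b$ bits, we may take $B=3r^2b+2$. Rounding by continued fractions then recovers $X$ exactly.
\end{remark}

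\begin{example}\label{eg:cluster}
Divide the rows into $r$ equal clusters, and let $S^\star$ be a generic perturbation, of size $\eta$, of the span of their indicator vectors. For $1\ll r\ll d$, a column with $r+1$ observations misses about $r/e$ clusters. Its values there can be inferred only from differences of order $\eta$ among the observed entries. Theorem \ref{thm:main} applies with the same $N$ for all small $\eta>0$. It still applies after the rows and columns are multiplied by arbitrary nonzero numbers, which can make the coherence nearly maximal.
\end{example}

\subsection*{Non-Uniform Sampling}

Under \textbf{A1}, each set $\omega$ of $r+1$ rows supports a nonzero vector $a_\omega$ orthogonal to $S^\star$, unique up to scale. Suppose that the supports of the columns are drawn independently from an arbitrary distribution on such sets, and define
\[
\alpha\ =\ \min_{\mathcal K}\ \Prob(a_\omega\notin\mathcal K),
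\]
where $\mathcal K$ ranges over the proper subspaces of $(S^\star)^\perp$.

\begin{framed}
\begin{theorem}\label{thm:general}
Let \textbf{\emph{A1}} hold, let $X$ have $b$-bit rational entries, and let $0<\delta\le1/2$. If $\alpha>0$ and $N\ge(d/(\alpha\delta))^C$, where $C$ is an absolute constant, then a randomized algorithm recovers $X$ exactly with probability at least $1-\delta$, in time $(dNb)^{O(1)}$. Conversely, for any $N$, with probability at least $1-N\alpha$ the observations have infinitely many completions of rank $r$.
\end{theorem}
\end{framed}

This algorithm is given $r,b,\delta$ and $\alpha$ (or a lower bound to use in its place), but not the distribution.

\begin{example}
Condition (ii) of \cite{PBN} asks of $d-r$ supports that any $n\ge1$ of them cover at least $n+r$ rows. For generic $S^\star$, their vectors $a_\omega$ then span $(S^\star)^\perp$ \cite{PBN2}. So if $\omega$ is uniform over any pattern made of such blocks, then $\alpha\ge1/(d-r)$ and polynomially many columns suffice. The number of blocks may be exponential, so supports need not repeat.
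\end{example}

\subsection*{About the Algorithm}

Put $k=r+1$. For a positive definite $d\times d$ matrix $\Sigma$, a column $x$ and a $k$-set $\omega$, define the loss
\begin{equation}\label{eq:loss}
L(x,\omega)\ =\ \log\det\Sigma_\omega+k\log\big(x_\omega^\T\Sigma_\omega^{-1}x_\omega\big).
\end{equation}
This is Tyler's loss \cite{Tyler} on the observed coordinates. It does not change when $\Sigma$ is multiplied by a positive scalar.

Here is why $r+1$ entries are enough. We can choose a basis $U$ of $S^\star$ in which the columns are multiples of $U\theta$, for unit vectors $\theta$ with average $\theta\theta^\T$ equal to $I/r$. Let $M=U_\omega^\T\Sigma_\omega^{-1}U_\omega$. The derivative of $L$ as $\Sigma$ moves in the direction $UU^\T$ is
\[
\tr M-k\,\frac{\theta^\T M^2\theta}{\theta^\T M\theta}\ \le\ \tr M-k\,\theta^\T M\theta .
\]
The right side averages to $(1-k/r)\tr M<0$. So if every column were seen on every support, the average loss would have no stationary point at all.

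In reality we see one column per support, $\Sigma$ depends on the data, and $\tr M$ may vary exponentially with $\omega$. A few overfitted columns can then outweigh all the others. We prevent this with two penalties built from
\[
\Gamma(\Sigma)\ =\ \sum_i\log\Sigma_{ii}-\log\det\Sigma\ \ge\ 0 .
\]
Let $(x_j,\omega_j)$, $j\le n$, be training pairs with $|\omega_j|=k$. Draw $nd$ independent sets $\tau$, each the union of $s$ independent uniform $k$-sets. These sets use no observations. Write $\Eh$ for the average over the training pairs or over the sets $\tau$. Let $w:\R\to[0,1]$ be $0$ below $-2T$, $1$ above $-T$ and linear in between, and let $\psi(z)=\int_{-\infty}^z w$. Our objective is
\begin{equation}\label{eq:F}
F(\Sigma)\ =\ \Eh\,\psi(L)+\frac{\lambda}{d}\,\Gamma(\Sigma)+\frac{\lambda}{sk}\,\Eh\,\Gamma(\Sigma_\tau).
\end{equation}
Inside an average, $w$ stands for $w(L)$. Row $i$ is \emph{active} if $\Eh\big[w\,\one(i\in\omega)\big]\ge\epsilon k/d$, and \emph{inactive} otherwise. The parameters $n,s,T,\lambda,\epsilon$ are fixed in Section \ref{sec:proof1}.

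\begin{framed}
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Start from $\Sigma=I$. While some $v$ with $v^\T\Sigma^{-1}v=1$ has $v^\T\nabla F(\Sigma)v<-\lambda/(3d)$, add $\frac{\lambda}{12kd}vv^\T$ to $\Sigma$.
\item Form a set $\upsilon$ from a random inactive row and $r-1$ other random rows. Put $\widehat U=\Sigma_{[d],\upsilon}\Sigma_\upsilon^{-1}$.
\item Correct the rows of $\widehat U$ in two rounds of median voting on fresh columns (Lemma \ref{lem:vote}).
\item Complete each column from $\widehat U$ and $r$ of its observed entries.
\end{enumerate}
\end{framed}

Each iteration of Step 1 is an eigenvector computation.

\section{Implications}\label{sec:impl}

\subsection*{Lower Bound}
If $\ell\le r$, almost every subspace fits the observations. If $\ell=o(d)$ and $N\ell\le(1-\delta)d\log d$ for a fixed $\delta>0$, the expected number of unobserved rows is $d(1-\ell/d)^N\ge d^{\delta-o(1)}$. These events are negatively correlated, so by Chebyshev's inequality some row is unobserved with probability tending to one.

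Now take $r$ and $1/\delta$ at most $(\log d)^{1/(4C)}$ in Theorem \ref{thm:main}, with $\delta\to0$. Then $N\ell=(1+o(1))d\log d$ entries suffice. For such ranks, and all $\ell=o(d)$, efficient completion and unique completability have the same threshold.

\subsection*{Sample Complexity}
Theorem 3 of \cite{PBN} gives uniqueness when $N\ge(r+1)(d-r)$ and $\ell$ has order $\max\{r,\log d\}$. For the ranks just considered and large $d$, Theorem \ref{thm:main} supplies an algorithm throughout that region. For every rank, it lowers the number of entries per column to the minimum $r+1$, with $O(d\log d)+r^{O(1)}d$ columns.

The closest algorithmic result that we know is due to Kelner, Li, Liu, Sidford and Tian \cite{Kelner}. For $N\ge d$ they recover $99\%$ of the rows and columns of any rank-$r$ matrix from $rN^{o(1)}$ entries per column. Under a quantitative regularity assumption they recover the whole matrix from $r^{1+o(1)}$ entries per column. Both bounds hide logarithmic factors in the dimension and the accuracy. One-sided methods \cite{CLV,ZZNL} use as few as two entries per column. They estimate a second moment matrix under boundedness assumptions, with an error that decreases as $N$ grows, and they do not give exact completion.

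\subsection*{Computational Complexity}
With $r+1$ entries per column, linear algebra reveals $a_\omega$ once $r$ columns share the support $\omega$. This is completion by minors \cite{KTT}. Under uniform sampling, the first such coincidence needs at least order $\binom{d}{r+1}^{1-1/r}$ columns. We know of no earlier method that handles all matrices satisfying \textbf{A1} from $r+1$ random entries per column with time and number of columns polynomial in both $d$ and $r$.

\subsection*{Dependence on Coherence}
The rate $\mu r\log d$ of \cite{Hariri,Yan} is optimal over all matrices of coherence $\mu$. The examples that show this are block matrices \cite{CT}, which violate \textbf{A1}. It was observed in \cite{PBN} that coherence is irrelevant to uniqueness outside a null set. Theorem \ref{thm:main} extends this to efficient recovery and names a null set explicitly. Unlike \cite{CBSW}, it does not adapt the sampling to the leverage scores of $X$.

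\subsection*{Sources of the Method}
Tyler's estimator was extended to incomplete data in \cite{FJ}. For fully observed data, it and the related radial isotropic position \cite{Forster} were used for subspace recovery in \cite{Zhang,HM}. That position was used in \cite{DKT} to make a sample size independent of bit length. We also borrow the idea of conditioning on a few random coordinates \cite{RT}, and the use of random projections to bound the complexity of a function class \cite{AV}. The main new step is Lemma \ref{lem:stall}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

Let $c$ be a large absolute constant. Constants hidden in $O(\cdot)$ in our inequalities do not depend on $c$. Put
\begin{gather*}
\epsilon=\frac{\delta}{1280k^2},\qquad \lambda=\frac{\epsilon}{12k},\qquad \gamma=\frac{\lambda}{16k},\\
s=2\lceil(k/\delta)^c\rceil,\qquad \beta=s^{-5},\qquad \zeta=s^{-6},\qquad T=(dNB)^c .
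\end{gather*}
For large $c$, the ratio $s\lambda/k^4$ exceeds any given constant, and $e^{-\gamma s/2}\le\beta$.

Let $q=\lfloor\ell/k\rfloor$ and $N_1=\lceil s^{40}d/q\rceil$. Then $N_1\ge s^{40}$ and $ks^{40}d\le N_1\ell\le3ks^{40}d$. We choose $C$ so that $(r/\delta)^C\ge7ks^{40}$.

Each of the first $N_1$ columns gives $q$ training pairs, as follows. Draw $q$ independent uniform $k$-sets, and move their union into the observed set by a random injection. By \textbf{A2} this is a uniform injection into $[d]$, so the images are again independent and uniform. We obtain $n=qN_1\ge s^{40}d$ pairs $(x_j,\omega_j)$, with the $x_j$ fixed and the $\omega_j$ independent. For a function $\phi(j,\omega)$, we write $\E\phi$ for its mean when $j\in[n]$ and $\omega$ are uniform and independent. For a function of $\tau$, $\E$ is the expectation.

\subsection*{The Matrices $P_\sigma$ and $M_\sigma$}

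Forster's theorem \cite{Forster} applies to any list of at least $r$ vectors in $\R^r$ of which every $r$ are independent. It gives an invertible linear map after which the normalized vectors have average outer product $I/r$. By \textbf{A1}, there is therefore a basis $U$ of $S^\star$ with
\begin{equation}\label{eq:forster}
x_j=m_jU\theta_j,\qquad m_j>0,\qquad\|\theta_j\|=1,\qquad\frac1n\sum_j\theta_j\theta_j^\T=\frac Ir .
\end{equation}
This basis is used only in the analysis.

Let $P_\sigma$ be $\Sigma_\sigma^{-1}$ padded with zeros to size $d\times d$, and let $\var(i|\sigma)=(\Sigma-\Sigma P_\sigma\Sigma)_{ii}$. For $i\notin\sigma$, block inversion gives
\begin{equation}\label{eq:schur}
P_{\sigma\cup i}=P_\sigma+\frac{aa^\T}{\var(i|\sigma)},\qquad a=e_i-P_\sigma\Sigma e_i .
\end{equation}
Thus $(P_{\sigma\cup i})_{ii}=1/\var(i|\sigma)$, and $P_\sigma$ increases with $\sigma$ up to $\Sigma^{-1}$. We write
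\[
\|A\|_\sigma^2=\tr(A^\T P_\sigma A),\qquad M_\sigma=U^\T P_\sigma U,\qquad \kappa(\sigma)=\tr M_\sigma=\|U\|_\sigma^2 .
\]

Call $\Sigma$ \emph{stalled} if $\nabla F(\Sigma)\succeq-\frac{\lambda}{2d}\Sigma^{-1}$. The next two lemmas are proved in Section \ref{sec:add}.

\begin{lemma}\label{lem:stop}
Step 1 can be carried out in time $(dNB)^{O(1)}$, and ends at a stalled matrix.
\end{lemma}

\begin{lemma}\label{lem:uniform}
With probability at least $1-\delta/2$ the following hold. Each row lies in at most a fraction $2sk/d$ of the sets $\tau$. Moreover, $|\Eh\phi-\E\phi|\le\zeta$ for all $\Sigma\succ0$, $J\subset[d]$, $p\in(0,\infty)^d$ and $y,y'\in[0,1]^d$, and each of these functions $\phi$:
\begin{itemize}
\item[(a)] $\frac1k\sum_{i\in\omega\cap J}\min\{1,(P_\omega)_{ii}/p_i\}$;
\item[(b)] $\frac1k\sum_{i\in\omega}y_i$ and $\frac1{k^2}\sum_{i,i'\in\omega,\,i\ne i'}y_iy'_{i'}$;
\item[(c)] $w\,\one(\omega\subset J)\min\{1,z/\max_{i\in\omega}p_i\}$, where $z$ is $\theta_j^\T M_\omega\theta_j$ or $\kappa(\omega)$;
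\item[(d)] $w\,|\omega\cap J|/k$;
\item[(e)] $\one(\tau\subset J)\min\{1,\kappa(\tau)\}$.
\end{itemize}
\end{lemma}

The computation of Section \ref{sec:model} survives the weights $w$.

\begin{lemma}\label{lem:drift}
For every $\Sigma\succ0$ and every $k$-set $\omega$,
\[
\frac1n\sum_j w\big(L(x_j,\omega)\big)\Big(\theta_j^\T M_\omega\theta_j-\frac{\kappa(\omega)}r\Big)\ \ge\ -2\zeta\,\kappa(\omega).
\]
\end{lemma}

\begin{proof}
We have $L(x_j,\omega)=\log\det\Sigma_\omega+k\log(\theta_j^\T M_\omega\theta_j)+2k\log m_j$. By Cramer's rule, each column is a combination of any $r$ distinct columns with coefficients at most $r!\,2^{(r+1)B}$ in absolute value. So all but $r-1$ of the $N_1$ columns have $m_j$ within a factor $r\cdot r!\,2^{(r+1)B}$ of the largest. Replace every $m_j$ by the largest. Since $w$ is $1/T$-Lipschitz and $r/N_1\le\zeta$, the weights change by at most $2\zeta$ on average, and the left side changes by at most $2\zeta\kappa(\omega)$.

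The new weight is a nondecreasing function of $\theta_j^\T M_\omega\theta_j$, whose mean is $\kappa(\omega)/r$ by \eqref{eq:forster}. The new left side is therefore nonnegative.
\end{proof}

\subsection*{Stalled Matrices}

The following lemma says that the descent cannot stop before the loss is very low on many rows. Its proof replaces $UU^\T$ by a direction whose effect on every support is bounded, so that Lemma \ref{lem:uniform} applies.

\begin{lemma}\label{lem:stall}
Suppose the conclusions of Lemma \ref{lem:uniform} hold. Then every stalled $\Sigma$ has more than $\beta d$ inactive rows.
\end{lemma}

\begin{proof}
Assume that at most $\beta d$ rows are inactive. The hypotheses are invariant under scaling of $\Sigma$, so we may assume that $1$ is a median of $\kappa(\tau)$ for a random $\tau$. For $D\succeq0$ put
\[
\cost(D)=\Eh\big[w\langle P_\omega,D\rangle\big],\qquad
\gain(D)=k\,\Eh\Big[w\,\frac{x^\T P_\omega DP_\omega x}{x^\T P_\omega x}\Big].
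\]
Differentiating \eqref{eq:F} in the direction $D$ and using that $\Sigma$ is stalled gives
\begin{equation}\label{eq:stall}
\gain(D)+\frac{\lambda}{2d}\langle\Sigma^{-1},D\rangle+\frac{\lambda}{sk}\Eh\langle P_\tau,D\rangle
\ \le\ \cost(D)+\frac{3\lambda}{d}\sum_i\frac{D_{ii}}{\Sigma_{ii}} .
\end{equation}
For $i\in\omega$ we have $D_{ii}/\Sigma_{ii}=\langle P_{\{i\}},D\rangle\le\langle P_\omega,D\rangle$. By the definition of an active row,
\begin{equation}\label{eq:active}
\frac{3\lambda}{d}\sum_{i\text{ active}}\frac{D_{ii}}{\Sigma_{ii}}\ \le\ \frac{3\lambda}{\epsilon}\cost(D)\ =\ \frac{\cost(D)}{4k}.
\end{equation}

\emph{Step 1: conditioning on a random set.}
Put $\pi_i=(\Sigma^{-1})_{ii}$ and $V_i(\omega)=(P_\omega)_{ii}/\pi_i$. Then $V_i\in[0,1]$, and $V_i=0$ unless $i\in\omega$. Taking $D=e_ie_i^\T$ in \eqref{eq:stall} and \eqref{eq:active} gives
\begin{equation}\label{eq:visible}
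\Eh[wV_i]\ \ge\ \frac{\lambda}{4d}\qquad\text{for every active } i.
\end{equation}
Let $J$ be the set of active rows with $\E V_i<\lambda/(8d)$. Lemma \ref{lem:uniform}(a) gives $|J|\lambda/(8kd)\le\zeta$, so $|J|\le\beta d$. Any other active row has $\E[V_i\mid i\in\omega]\ge2\gamma$. By \eqref{eq:schur}, a uniform $r$-subset $\sigma$ of $[d]\setminus i$ then satisfies $\var(i|\sigma)\le1/(\gamma\pi_i)$ with probability at least $\gamma$.

Write a random $\tau$ as $\tau_0\cup\tau_1$, each part being the union of $s/2$ of its $k$-sets. Each $k$-set contains a uniform $r$-subset of $[d]\setminus i$. So an active row outside $J$ satisfies
\begin{equation}\label{eq:pinned}
\var(i|\tau_0)\ \le\ \frac1{\gamma\pi_i}
\end{equation}
except with probability $e^{-\gamma s/2}\le\beta$. With probability at least $3/4$, at most $4\beta d$ of these rows fail \eqref{eq:pinned}. Since $\Prob(\kappa(\tau)\le1)\ge1/2$, with probability at least $1/3$ we have $\Prob(\kappa(\tau)\le1\mid\tau_0)\ge1/4$. Fix $\tau_0$ with both properties.

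Call a row \emph{regular} if it is active and satisfies \eqref{eq:pinned}. At most $6\beta d$ rows are not regular. By monotonicity, $\kappa(\tau_0)\le1$. If a fraction $f$ of the rows have $\kappa(\tau_0\cup i)>1$, then $\tau_1$ avoids them with probability at least $1/4$. Hence $(1-f)^{s/2}\ge1/4$, and $f\le3/s$.

\emph{Step 2: a bounded direction.}
Write $U=A+E$ with $A=\Sigma P_{\tau_0}U$. Let $E_i$ be the $i$th row of $E$, and put $\rho_i=\pi_i\|E_i\|^2$. For every $\omega$,
\begin{equation}\label{eq:pieces}
\|A\|_\omega^2\le\tr(A^\T\Sigma^{-1}A)=\kappa(\tau_0)\le1,\qquad \|e_iE_i\|_\omega^2=V_i(\omega)\rho_i .
\end{equation}
For a regular row, $\gamma\rho_i\le\kappa(\tau_0\cup i)$. This follows from \eqref{eq:schur} and \eqref{eq:pinned} if $i\notin\tau_0$, and from $E_i=0$ otherwise. Put $y_i=\min\{1,\rho_i/s^2\}$ for regular rows and $y_i=0$ for the others. Then
\begin{equation}\label{eq:ybar}
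\frac1d\sum_iy_i\ \le\ \frac1{\gamma s^2}+\frac3s\ \le\ \frac4s .
\end{equation}
Call a regular row \emph{heavy} if $\rho_i>s^2$, and let $hd$ be the number of heavy rows. Define
\[
U_t=A+\sum_{i\text{ regular},\ \rho_i\le t}e_iE_i,\qquad D=\int_{s^2}^\infty U_tU_t^\T\,\frac{dt}{t^2}.
\]
For regular $i$ we have $\int_{s^2}^\infty\rho_i\one(\rho_i\le t)\,t^{-2}dt=y_i$. So \eqref{eq:pieces} and the Cauchy--Schwarz inequality give, for every set $\sigma$ of at most $k$ rows,
\begin{equation}\label{eq:bounded}
\langle P_\sigma,D\rangle\ \le\ 2k\Big(s^{-2}+\sum_{i\in\sigma}y_i\Big)\ \le\ 4k^2 .
\end{equation}

\emph{Step 3: cost and gain.}
Call $\omega$ regular if all its rows are. In that case put
\[
t(\omega)=\max\{s^2,\ \max_{i\in\omega}\rho_i\},\qquad g(\omega)=\kappa(\omega)/t(\omega),
\]
and otherwise put $g(\omega)=0$. Let $G=\Eh[wg]$. For every $\omega$ define
\[
R(\omega)\ =\ 2k\sum_{i\in\omega\text{ heavy}}\Big(s^{-2}+\sum_{i'\in\omega\setminus i}y_{i'}\Big).
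\]
A given pair of rows lies in $\omega$ with probability at most $k^2/d^2$. Hence $\E R\le10k^3h/s$ by \eqref{eq:ybar}, and Lemma \ref{lem:uniform}(b) gives
\begin{equation}\label{eq:small}
\Eh R=O\big(k^3(h/s+\beta)\big),\qquad \Eh\,\one(\omega\text{ not regular})=O(k\beta).
\end{equation}

Let $\omega$ be regular. For $t\ge t(\omega)$ the matrices $U_t$ and $U$ agree on $\omega$, so this range of $t$ contributes exactly $g(\omega)$ to $\langle P_\omega,D\rangle$. In particular $g\le4k^2$. For $s^2\le t<t(\omega)$, the row of $\omega$ with the largest $\rho_i$ is heavy and is absent from the sum defining $U_t$. As in \eqref{eq:bounded}, this range contributes at most $R(\omega)$. Using \eqref{eq:bounded} for the other supports, we get
\begin{equation}\label{eq:cost}
\cost(D)\ \le\ G+O\big(k^3(h/s+\beta)\big).
\end{equation}

All contributions to $\gain(D)$ are nonnegative. Keep those with $\omega$ regular and $t\ge t(\omega)$, and use $\theta^\T M^2\theta\ge(\theta^\T M\theta)^2$. This gives
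\[
\gain(D)\ \ge\ k\,\Eh\Big[w\,\one(\omega\text{ regular})\,\frac{\theta_j^\T M_\omega\theta_j}{t(\omega)}\Big].
\]
Apply Lemma \ref{lem:uniform}(c) to the set of regular rows with $p_i=4k^2\max\{s^2,\rho_i\}$. The minimum with $1$ has no effect, because $g\le4k^2$. We may therefore pass from $\Eh$ to $\E$, use Lemma \ref{lem:drift} for each $\omega$, and pass back. The result is
\begin{equation}\label{eq:gain}
\gain(D)\ \ge\ \frac kr\,G-O(k^3\zeta).
\end{equation}

By \eqref{eq:bounded}, the inactive rows contribute $O(k^2\beta)$ to the last sum in \eqref{eq:stall}. Since $k/r-1-1/(4k)\ge1/(2k)$, inequalities \eqref{eq:stall}, \eqref{eq:active}, \eqref{eq:cost} and \eqref{eq:gain} yield
\begin{equation}\label{eq:upper}
\frac{G}{2k}+\frac{\lambda}{sk}\Eh\langle P_\tau,D\rangle\ =\ O\big(k^3(h/s+\beta)\big).
\end{equation}

\emph{Step 4: there are very few heavy rows.}
We claim that every regular $\omega$ satisfies
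\begin{equation}\label{eq:heavy}
\sum_{i\in\omega\text{ heavy}}V_i(\omega)\ \le\ 2g(\omega)+R(\omega).
\end{equation}
If $\omega$ has at least two heavy rows, each contributes at least $1$ to $R(\omega)$. If $i$ is its only heavy row, then \eqref{eq:pieces} and the triangle inequality give
\[
V_i(\omega)\rho_i\ \le\ \Big(\|U\|_\omega+1+\sum_{i'\in\omega\setminus i}\sqrt{\rho_{i'}}\Big)^2\ \le\ 2\kappa(\omega)+2k\Big(1+\sum_{i'\in\omega\setminus i}\rho_{i'}\Big).
\]
Dividing by $\rho_i=t(\omega)>s^2$ proves \eqref{eq:heavy}.

For other supports the left side of \eqref{eq:heavy} is at most $k$. Heavy rows are active, so \eqref{eq:visible}, \eqref{eq:small} and \eqref{eq:upper} give
\[
\frac{h\lambda}{4}\ \le\ 2G+O\big(k^3(h/s+\beta)\big)\ =\ O\big(k^4(h/s+\beta)\big).
\]
As $s\lambda/k^4$ is large, this forces $h\le s\beta$.

\emph{Step 5: the contradiction.}
Now \eqref{eq:upper} reads $\Eh\langle P_\tau,D\rangle=O(sk^4\beta/\lambda)=O(s^{-3})$. On the other hand, let $J'$ be the set of regular rows that are not heavy. A random $\tau$ lies in $J'$ with probability at least $1-sk(s+6)\beta\ge0.9$, and then $\langle P_\tau,D\rangle=\kappa(\tau)/s^2$. Also $\Prob(\kappa(\tau)\ge1)\ge1/2$. Lemma \ref{lem:uniform}(e) gives $\Eh\langle P_\tau,D\rangle\ge(0.4-\zeta)/s^2$. These bounds are incompatible for large $s$.
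\end{proof}

\subsection*{Recovering the Subspace}

For an $r$-set $\upsilon$, let $U^\upsilon$ be the basis of $S^\star$ whose rows in $\upsilon$ form the identity. Call an estimate \emph{accurate} if its error is at most $2^{\mathrm{poly}(r,B)}e^{-T/2}$. The polynomial will increase a bounded number of times, and does not depend on $c$. Call a $k$-set $\omega$ \emph{solved} if at least $r$ distinct training columns $x$ have $L(x,\omega)<-T$. This definition involves unobserved entries and is used only in the analysis.

\begin{lemma}\label{lem:solved}
If $\omega=\upsilon\cup i$ is solved, then $\hat u=\Sigma_{i,\upsilon}\Sigma_\upsilon^{-1}$ is an accurate estimate of the $i$th row of $U^\upsilon$.
\end{lemma}

\begin{proof}
Let $Z$ consist of $r$ such columns. Scale $\Sigma$ so that the largest of their values $x^\T P_\omega x$ is $1$. Then $\det\Sigma_\omega<e^{-T}$ by \eqref{eq:loss}, and $\Sigma_\omega\succeq x_\omega x_\omega^\T$ for each of them. Hence $\Sigma_\upsilon\succeq Z_\upsilon Z_\upsilon^\T/r$, and each of them satisfies
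\[
\big(x_{\{i\}}-\hat ux_\upsilon\big)^2\ \le\ \var(i|\upsilon)\ =\ \frac{\det\Sigma_\omega}{\det\Sigma_\upsilon}\ \le\ r^r4^Be^{-T}.
\]
The true row satisfies these $r$ equations exactly, and $\|Z_\upsilon^{-1}\|\le2^{\mathrm{poly}(r,B)}$.
\end{proof}

A \emph{voting round} recomputes each row $i$ of $\widehat U$ from a batch of fresh columns. For each column of the batch observed at $i$, choose a random set $\sigma$ of $r$ other observed rows and compute $\hat z=\widehat U_\sigma^{-1}x_\sigma$. Split these columns into groups of $r$, discarding any remainder. In each group, solve the $r$ equations $u\hat z=x_{\{i\}}$ for $u$. The new row is the coordinatewise median of the solutions. A singular system or an empty list returns zero. All arithmetic is exact, on entries read to $T$ binary places.

\begin{lemma}\label{lem:vote}
Suppose that a fraction $f$ of the rows of $\widehat U$ are inaccurate, and that the batch has $\nu d/\ell$ columns. If $0<z<1$ and $z^{2r}\ge8r^2f$, then each row is inaccurate after the round with probability at most $z^{-r}e^{-(1-z)\nu}$.
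\end{lemma}

\begin{proof}
When $\widehat U=U^\upsilon$, the matrices of the two systems are $U^\upsilon_\sigma$ and an $r\times r$ submatrix of $X$. They and their inverses have norm $2^{\mathrm{poly}(r,B)}$. So a group that uses only accurate rows gives an accurate solution.

Let $n_i$ be the number of columns of the batch observed at $i$. Given these columns, each of the $m=\lfloor n_i/r\rfloor$ groups independently uses an inaccurate row with probability at most $2r^2f$. The median is accurate unless at least half of them do. This has probability at most $2^m(2r^2f)^{m/2}\le z^{rm}\le z^{n_i-r}$. Finally, $n_i$ is binomial with mean $\nu$, so the expectation of $z^{n_i}$ is at most $e^{-(1-z)\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume the conclusions of Lemma \ref{lem:uniform}. By Lemmas \ref{lem:stop} and \ref{lem:stall}, Step 1 ends with more than $\beta d$ inactive rows. In finite precision, Step 2 uses a computed set $J$ that contains all inactive rows and only rows with $\Eh[w\,\one(i\in\omega)]\le1.5\,\epsilon k/d$. Lemma \ref{lem:uniform}(d) gives
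\[
\E\big[w\,|\omega\cap J|/k\big]\ \le\ 1.5\,\epsilon|J|/d+\zeta\ \le\ 2\epsilon|J|/d .
\]
Choose a uniform row of $J$, then a uniform $k$-set $\omega$ containing it, and independently a uniform $j$. The display says that $w(L(x_j,\omega))$ has mean at most $2\epsilon$. If $\omega$ is not solved, its mean over $j$ is at least $1/2$. So $\omega$ is solved with probability at least $1-4\epsilon$.

This $\omega$ has the distribution of $\upsilon\cup i$, with $\upsilon$ as in Step 2 and $i$ uniform outside $\upsilon$. The rows of $\widehat U$ in $\upsilon$ are exact. By Lemma \ref{lem:solved} and Markov's inequality, with probability at least $1-\delta/10$ the fraction of inaccurate rows is at most $40\epsilon/\delta\le1/(32r^2)$.

The first voting round uses the next $N_1$ columns, so $\nu\ge ks^{40}$. Lemma \ref{lem:vote} with $z=2^{-1/r}$ bounds the failure probability of each row by $2e^{-s^{40}/2}$. With probability at least $1-\delta/10$, the inaccurate fraction is now at most $e^{-s^2}$.

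The second round uses the remaining columns. By \eqref{eq:main}, $\nu\ge(1+\delta)\log d+s^{40}$. We may now take $z=\delta/3$. Since $(1-\delta/3)(1+\delta)\ge1$, each row fails with probability at most
\[
(3/\delta)^re^{-s^{40}/2}/d\ \le\ \delta/(10d).
\]
So with total probability at least $1-\delta$, all rows of $\widehat U$ are accurate. For any column $x$ and any set $\sigma$ of $r$ observed rows, $\widehat U\widehat U_\sigma^{-1}x_\sigma$ is then an accurate estimate of $x$. For large $c$ its error is below $2^{-B}$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:proof2}

We maintain a subspace $\mathcal K\subset(S^\star)^\perp$, initially zero, and add one vector $a_\omega$ to it in each of $d-r$ rounds. At the end we know $S^\star$ exactly, and each column follows from $r$ of its entries.

For this proof put $\lambda=\alpha/(16k^2)$, $\zeta=\alpha\delta/(cd^4)$ and $n=\lceil\zeta^{-6}\rceil$. Take $B$ from Remark \ref{rmk:exact} and $T$ as before. Each round uses $n$ fresh columns as training pairs. Lemmas \ref{lem:drift} and \ref{lem:solved} do not involve the distribution of $\omega$, so they remain valid.

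Call $\omega$ \emph{new} if $a_\omega\notin\mathcal K$. We can test this, because it means that $\mathcal K$ has no nonzero vector supported on $\omega$. Keep the columns with new supports. There are at least $\alpha n/2$ of them, except with probability $e^{-\alpha n/8}$. Repeatedly delete any row that is observed in fewer than $\alpha n/(4d)$ kept columns, together with those columns. This removes at most $\alpha n/4$ columns, and leaves a nonempty set $J$ of rows. The kept columns are exactly those for which $\chi(\omega)=\one(\omega\text{ is new and }\omega\subset J)$ equals $1$.

Run Step 1 of Algorithm 1, with $\Sigma$ indexed by $J$, on
\[
F(\Sigma)=\Eh[\chi\,\psi(L)]+\frac\lambda d\,\Gamma(\Sigma).
\]
The proof of Lemma \ref{lem:stop} applies unchanged. We need $|\Eh\phi-\E\phi|\le\zeta$, uniformly in $J$ and $\Sigma$, for the functions
\[
\chi w\min\{1,\theta_j^\T M_\omega\theta_j\},\qquad \chi w\min\{1,\kappa(\omega)\},\qquad \chi\,\one(L<-T,\ \omega\text{ not solved}).
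\]
Apply \eqref{eq:vc} below as in the proof of Lemma \ref{lem:uniform}, now taking the entries of $\Sigma$ themselves as parameters. There are $O(d^2)$ parameters, and each event involves $O(n)$ polynomials of degree $O(d^2)$. The expected largest deviation is $O(d\sqrt{\log n/n})$. By Markov's inequality, the required bound fails with probability at most $\delta/(10d)$.

We claim that some $i\in J$ has $\Eh[\chi w\,\one(i\in\omega)]<\alpha/(8d)$. Suppose not. Let $D=U_JU_J^\T$, and scale $\Sigma$ so that $\langle\Sigma^{-1},D\rangle=1$. Then $\kappa(\omega)\le1$ for $\omega\subset J$. Define $\cost$ and $\gain$ as before, with $\chi w$ in place of $w$. As in \eqref{eq:stall} and \eqref{eq:active},
\[
\gain(D)+\frac{\lambda}{2d}\ \le\ \cost(D)+\frac\lambda d\sum_{i\in J}\frac{D_{ii}}{\Sigma_{ii}}\ \le\ \Big(1+\frac1{2k}\Big)\cost(D).
\]
As in \eqref{eq:gain}, Lemma \ref{lem:drift} gives $\gain(D)\ge(k/r)\cost(D)-O(k\zeta)$. Hence $\lambda/(2d)=O(k\zeta)$, which is false for large $c$. This proves the claim.

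That row is observed in at least $\alpha n/(4d)$ kept columns. So at least $\alpha n/(8d)$ kept columns have $w<1$, that is, $L<-T$. The third function above has mean at most $r/n\le\zeta$, so at most $2\zeta n$ of these columns have a support that is not solved. Choose one of them at random. Its support is new, and it is solved except with probability $16d\zeta/\alpha\le\delta/(10d)$.

Write this support as $\upsilon\cup i$. Lemma \ref{lem:solved} approximates row $i$ of $U^\upsilon$. Its entries are ratios of minors of $X$, with $\mathrm{poly}(r,b)$ bits, so rounding recovers them exactly. They determine $a_\omega$. A union bound over the rounds proves the first statement.

For the converse, let $\mathcal K$ attain the minimum in the definition of $\alpha$. With probability at least $1-N\alpha$, every observed support has $a_\omega\in\mathcal K$. Choose $u\in\mathcal K^\perp\setminus S^\star$, and let $S_t$ be obtained by adding $tu$ to one vector of a basis of $S^\star$. For small $t$, the restriction of $S_t$ to each observed $\omega$ has dimension $r$ and is orthogonal to $a_\omega$. It therefore equals the restriction of $S^\star$. So each $S_t$ contains a completion. These completions tend to $X$ as $t\to0$, so for small $t$ they have rank $r$ and distinct column spaces. \qed

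\section{Additional Proofs}\label{sec:add}

\begin{proof}[Proof of Lemma \ref{lem:stop}]
Let $v^\T\Sigma^{-1}v=1$, and replace $\Sigma$ by $\Sigma+tvv^\T$ with $t\ge0$. For every $\sigma$, the quantity $\log\det\Sigma_\sigma$ increases by $\log(1+ta)$, where $a=v^\T P_\sigma v\in[0,1]$. By the Sherman--Morrison formula, $L(x,\omega)$ changes by
\[
k\log(1+ta')-r\log(1+ta),\qquad a=v^\T P_\omega v,\quad a'=a-\frac{(x^\T P_\omega v)^2}{x^\T P_\omega x}\in[0,1].
\]
So the derivative of $F$ in $t$ is Lipschitz, with constant at most $k+k^2/T+4\lambda\le3k$. If the initial derivative is at most $-\lambda/(4d)$, the step $t=\lambda/(12kd)$ lowers $F$ by at least $\lambda^2/(96kd^2)$. Since $F\ge0$ and $F(I)\le2T+k\log(k4^B)$, the number of steps is at most some $Q=(dNB)^{O(1)}$.

Throughout, $I\preceq\Sigma\preceq2^QI$. Also $2^{-\mathrm{poly}(r,B)}\le\|x_\omega\|\le k2^B$ by the definition of $B$. Polynomially many bits therefore suffice to compute $\Sigma^{1/2}\nabla F\,\Sigma^{1/2}$, its least eigenvalue, and a vector with that Rayleigh quotient, each to within $\lambda/(100d)$. They also suffice to round $v$ to a fixed dyadic grid while keeping half of the decrease. The gaps between $\lambda/(4d)$, $\lambda/(3d)$ and $\lambda/(2d)$ absorb these errors.
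\end{proof}

We use the following form of Warren's theorem \cite{Warren,GJ}: $m\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta m/v)^v$ sign patterns. Consider a family of events with $v\le n$ real parameters. Suppose that at each sample point, the event is a Boolean combination of sign conditions on at most $m$ polynomials of degree at most $\Delta$ in the parameters. Take $n$ independent sample points, not necessarily identically distributed. Symmetrization and Hoeffding's inequality bound the expected largest difference between an empirical frequency and its mean by
\begin{equation}\label{eq:vc}
O\Big(\sqrt{(v/n)\log(8e\Delta mn/v)}\Big).
\end{equation}
The same bound holds for averages of indicators of such events.

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
A row lies in $\tau$ with probability at most $sk/d$. By Chernoff's bound, the first statement fails with probability at most $de^{-nsk/3}\le\delta/4$.

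Consider first matrices $\Sigma=ZZ^\T$ with $Z\in\R^{d\times K}$ and $K=s^{18}$. Put $\phi=0$ if the submatrix to be inverted is singular. Encode $J$ by the signs of $d$ real parameters. The weight $w$ is the average of $\one(L>z)$ over $z\in[-2T,-T]$, and any $\phi\in[0,1]$ is the average of $\one(\phi>t)$ over $t\in[0,1]$.

After clearing determinants, each function in (a)--(e) is thus an average of indicators of events as in \eqref{eq:vc}. The parameters are $Z,J,p,y,y',e^z,t$, so $v=O(dK)$. We may take $\Delta=O(sk)$ and $m=2^{O(sk)}$. Since $n\ge s^{40}d$, the expected largest deviation is $O(s^{-10})$. By Markov's inequality it is at most $\zeta/2$, except with probability $\delta/4$.

Now fix a sample for which this holds, and let $\Sigma\succ0$ be arbitrary. Put $\widetilde\Sigma=\Sigma^{1/2}HH^\T\Sigma^{1/2}/K$, where $H$ is a standard Gaussian $d\times K$ matrix. For a set $\sigma$ of at most $sk$ rows, let
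\[
\eta=\big\|\Sigma_\sigma^{-1/2}\widetilde\Sigma_\sigma\Sigma_\sigma^{-1/2}-I\big\|_F .
\]
This is the error of the sample covariance of $K$ standard Gaussian vectors in $\R^{|\sigma|}$. So the expectation of $\eta^2$ is $|\sigma|(|\sigma|+1)/K$.

Replace $\Sigma$ by $\widetilde\Sigma$, keeping the other parameters fixed. If $\eta\le1/2$, then $P_\sigma$ changes by a factor within $1\pm2\eta$ in the semidefinite order, and $L$ changes by $O(k\eta)$. Each $\phi$ therefore changes by $O(k\eta)$. This also holds for $\eta>1/2$, since $\phi\in[0,1]$. Averaging over $H$, both $\Eh\phi$ and $\E\phi$ change by $O(k^2s/\sqrt K)\le\zeta/4$. Every $\widetilde\Sigma$ has deviation at most $\zeta/2$, so $\Sigma$ has deviation at most $\zeta$.
\end{proof}

\section{Conclusions}

The least number of entries per column that can determine a generic matrix, $r+1$, is also enough to complete it in polynomial time, with no assumption beyond nonzero minors. For slowly growing rank and uniform sampling, this happens at the information-theoretic threshold.

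The results have three limitations. The exponent $C$ is very large, so the stated parameters are not practical, and for large $r$ our number of columns exceeds the counting bound $r(d-r)$ by a power of $r$. The observations must be available to high precision, and Example \ref{eg:cluster} shows that some requirement of this kind is unavoidable. Finally, we do not treat the deterministic patterns of \cite{PBN} that have only $(r+1)(d-r)$ columns.

\end{document}
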